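# Parametric spanning trees and the minimum weight product problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $G$ be a simple connected graph with $n$ vertices, $m$ edges and edge weights $a+\lambda b$. We give a deterministic algorithm that lists the $K$ edge exchanges of the minimum spanning tree, as $\lambda$ runs through $\mathbb{R}_+$, with $(m+K)\,n^{o(1)}$ arithmetic operations. Earlier algorithms take about $n^{2/3}$ operations per exchange, or $O(mn\log n)$ in total. Hence, for $a,b\ge 0$, a spanning tree $T$ minimizing $a(T)b(T)$ can be found exactly with $mn^{1/3+o(1)}$ operations. We also show that $K$ can be as large as $m\,2^{\Omega(\sqrt{\log m})}$ in series-parallel graphs, so that no bound of the form $m\log^{O(1)}n$ holds.

**Keywords** Multiplicative programming · Parametric optimization · Minimum spanning tree · Kinetic data structure

**Mathematics Subject Classification (2020)** 90C27 · 90C31 · 68P05

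## 1 Introduction

Kern and Woeginger [9] gave a fully polynomial time approximation scheme for minimizing the product of two non-negative linear weights over paths, spanning trees or perfect matchings (see also [8]). We study the exact solution of the spanning tree problem

$$z^*=\min\{a(T)\,b(T)\mid T \text{ is a spanning tree of } G\},\tag{1.1}$$

where $G=(V,E)$ is a simple connected graph with $n\ge3$ vertices and $m$ edges, and $a,b:E\to\mathbb{R}_+$.

The exact method described in [9] for paths also applies to trees. One follows the minimum spanning tree relative to $a+\lambda b$ as $\lambda$ grows, and keeps the best tree seen. Let $K$ be the number of edge exchanges on the way. Dey [4] proved $K=O(mn^{1/3})$, but the known ways of finding these exchanges are much slower. Fernández-Baca, Slutzki and Eppstein [6] need time $O(mn\log n)$. Agarwal, Eppstein, Guibas and Henzinger [1] need time $n^{2/3}\log^{O(1)}n$ per exchange, and $n^{1/4}\log^{O(1)}n$ in planar graphs. To our knowledge these are the best previous bounds.

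We remove the polynomial overhead. Running times count arithmetic operations and comparisons at unit cost.

**Theorem 1.1** *For arbitrary $a,b:E\to\mathbb{R}$, the $K$ exchanges can be listed deterministically, in order, in time*

$$(m+K)\cdot 2^{O((\log n)^{2/3}(\log\log n)^{1/3})}.$$

This is within a factor $n^{o(1)}$ of the size of input and output.

**Theorem 1.2** *Problem* (1.1) *can be solved exactly in deterministic time $(m+K)\,n^{o(1)}\le mn^{1/3+o(1)}$.*

The cost of the parametric method is thus governed by $K$. The best lower bound we know of is $\Omega(m\log n)$, due to Eppstein [5]. We show that the true bound exceeds $m$ by more than any power of the logarithm.

**Theorem 1.3** *There is a constant $c>0$ such that, for all large $m$, some simple series-parallel graph with at most $m$ edges and positive weights $a,b$ has*

$$K\ \ge\ c\,m\,\frac{2^{\sqrt{2\log_2 m}}}{\sqrt{\log m}} .$$

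Theorem 1.1 is proved in Sect. 2, and the other two in Sect. 3. We do not close the gap between Theorem 1.3 and Dey's bound. In particular, we do not claim that (1.1) can always be solved in time $m^{1+o(1)}$.

*Remark* Our algorithm uses hierarchical tree clustering, due to Frederickson [7], in the form of top trees [2]. It also uses the kinetic tournaments of Basch, Guibas and Hershberger [3]. Alternating between vertex reduction and edge reduction is familiar from dynamic spanning tree algorithms (cf. [10]). The essential step here is an edge reduction that only compares edges with a common endpoint, and therefore changes rarely as $\lambda$ moves. The construction for Theorem 1.3 adapts Tóth's doubling idea for $k$-sets [12], and the bound has the same form as Nivasch's refinement [11].

## 2 The algorithm

We think of $\lambda\ge0$ as time and number the edges $1,\dots,m$. At time $\lambda$, edge $e$ is *lighter* than $f$, written $e\prec f$, if

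$$(a_e+\lambda b_e,\ b_e,\ e)\ <\ (a_f+\lambda b_f,\ b_f,\ f)$$

lexicographically. This order is constant on $[\lambda,\lambda+\varepsilon)$ for small $\varepsilon>0$. Two edges change their order at most once, and then the one with the smaller slope becomes the lighter one.

Let $T(\lambda)$ be the minimum spanning tree for this order, and $T(\lambda-)$ the tree just before time $\lambda$. Then

$$K=\sum_{\lambda>0}|T(\lambda)\setminus T(\lambda-)| .$$

No general position assumption is needed. We fix the parameters

$$H=\lceil\log_2(m+1)\rceil,\qquad h=\lceil H^{2/3}(\log_2H)^{1/3}\rceil,\qquad g=2^h,\qquad k=\lceil H/h\rceil .$$

The algorithm maintains a spanning tree $T$. We write $T[u,v]$ for its $u$–$v$ path. A *link* is a triple $(f,u,v)$ consisting of an edge and two vertices, called the first and second endpoint of the link. The link is *satisfied* if all edges of $T[u,v]$ are $\preceq f$, and *violated* otherwise. The *original link* of an edge $f=uv$ is $(f,u,v)$, oriented arbitrarily. By the cycle criterion, $T=T(\lambda)$ if and only if all original links are satisfied.

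A link of $f$ is satisfied exactly when its endpoints lie in one component of $\{e\in T\mid e\preceq f\}$. This gives the following rule.

$$\begin{gathered}\text{If all edges of }T[u,u']\text{ are }\preceq f,\text{ then moving an endpoint of a link of }f\\ \text{from }u\text{ to }u'\text{ does not affect whether it is satisfied.}\end{gathered}\tag{2.1}$$

We send the original links through a sequence of stages that move their endpoints. Each edge has at most one link in each stage. A link whose endpoints coincide is discarded as soon as it arises.

**Tournaments.** Consider a set of entries carrying distinct edges. Place each entry at the leaf with the number of its edge in a complete binary tree of height $H$. Only nodes with an entry below them are stored. The *winner* of a node is the lightest entry below it, and the winner of the root is the *champion*.

A node with two stored children is a *match* between their winners. Each entry other than the champion loses exactly one match, and each entry wins at most $H$ matches. A node *changes* when it appears or disappears, or when its winner or the winner of one of its children changes. The following amortization is folklore.

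**Lemma 2.1** *Suppose that an initially empty tournament receives $U$ insertions and deletions while time increases. Then there are $O(UH^3)$ changes of nodes. Apart from the operations on a priority queue, of which there are $O(1)$ per change, the tournament can be maintained in time $O(UH^3)$.*

*Proof* Call a match *unstable* if its loser has a smaller slope than its winner. Let $\Phi$ be the sum of the depths of the unstable matches, the root having depth 1. An insertion or deletion affects one path to the root, so it increases $\Phi$ by at most $H^2$.

Write each change of the order $\prec$ as a sequence of adjacent transpositions, in each of which some $f$ overtakes some $e$ with $b_f<b_e$. If $e$ and $f$ do not meet in a match, nothing happens. If they do, that match turns from unstable to stable. Since $e$ and $f$ are adjacent in the order, $f$ replaces $e$ in all higher matches played by $e$, with the same results.

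A higher match that $e$ won cannot become unstable, because the slope of its winner decreases. There is at most one match that $e$ lost, and it has smaller depth. So $\Phi$ drops by at least 1, and $O(H)$ nodes change. Hence at most $UH^2$ transpositions have any effect, which gives the first claim.

Each unstable match keeps an *alarm* in the priority queue, set to the time at which its two contestants cross. When that time comes, we recompute from the bottom up the nodes whose alarm rings or one of whose children has a new winner. Each such node changes during one of the above transpositions. $\square$

The same holds for tournaments that select the heaviest entry.

**Thinning.** The following procedure takes a list of links with distinct edges and returns a list of small maximum degree. Name the vertices by distinct strings of $k$ digits in base $g$. This is possible as $g^k\ge n$.

There are $k+1$ stages. In stage $j\le k$, the two endpoints of every incoming link agree in their first $j-1$ digits. Group the links $(f,x,y)$ according to the vertex $x$ and the $j$th digit of $y$, and hold a tournament in each group. The champion is *set aside*. Every other link goes on to the next stage, modified as follows:

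$$(f,x,y)\ \text{ loses to }\ (e,x,y')\quad\Longrightarrow\quad (f,x,y)\ \text{ becomes }\ (f,y',y).\tag{2.2}$$

The vertices $y'$ and $y$ agree in their first $j$ digits, as required. For $j=k$ they coincide, so the link is discarded.

In stage $k+1$ we group all links that were set aside according to their second endpoint, and again hold a tournament in each group. The champions are returned unchanged. The other links are returned after the modification

$$(f,x,y)\ \text{ loses to }\ (e,x',y)\quad\Longrightarrow\quad (f,x,y)\ \text{ becomes }\ (f,x,x').\tag{2.3}$$

**Lemma 2.2** *Every endpoint of a returned link is an endpoint of an input link. Every vertex is an endpoint of at most $\Delta:=gk(H+1)+1$ returned links.*

*Proof* The first claim is clear from (2.2) and (2.3). A vertex $z$ is the first endpoint of at most $gk$ links that are set aside, and hence of at most $gk$ returned links. It is the second endpoint of at most one champion of stage $k+1$. It becomes a second endpoint through (2.3) only when one of its at most $gk$ links wins a match. This happens at most $gkH$ times. $\square$

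**Clusters.** A *boundary vertex* of a subtree of $T$ is a vertex of the subtree that is incident with an edge of $T$ outside it. A *cluster* is a subtree with at least one edge and at most two boundary vertices. A *top tree* is a rooted binary tree of clusters. Its leaves are the edges of $T$, its root is $T$, and each inner node is the edge-disjoint union of its children.

We use the following result of [2]. A top tree of height $O(\log n)$ can be maintained deterministically in time $O(\log n)$ per removal or addition of a tree edge. Each such operation destroys and creates $O(\log n)$ nodes. All other nodes keep their descendants and their boundary vertices.

Fix $L=O(H/h)$, $L\ge1$, such that the height never exceeds $Lh$. For $0\le i\le L$, the *$i$-clusters* are the maximal nodes of height at most $ih$. They partition the edges of $T$, and each $(i+1)$-cluster is the union of at most $g$ $i$-clusters. An exchange in $T$ creates and destroys $O(H)$ $i$-clusters for each $i$, since each of these is a created or destroyed node or a child of one.

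Put $V_0=V$. For $i\ge1$ let $V_i$ be the set of boundary vertices of $i$-clusters, that is, the set of vertices lying in two or more of them. Then

$$V=V_0\supseteq V_1\supseteq\dots\supseteq V_L=\emptyset,$$

and an $(i+1)$-cluster contains at most $2g$ vertices of $V_i$.

The *spine* of a 0-cluster is its edge. For $i\ge1$, the spine of an $i$-cluster with two boundary vertices is the path between them. A path inside an $(i+1)$-cluster with both ends in $V_i$ is a concatenation of at most $g$ spines of $i$-clusters. This applies in particular to the spine of the $(i+1)$-cluster. We maintain the heaviest edge of that spine by a tournament among the heaviest edges of its at most $g$ pieces.

**Projection.** This stage turns links with endpoints in $V_i$ into links with endpoints in $V_{i+1}$. A vertex $u\in V_i\setminus V_{i+1}$ lies in a unique $(i+1)$-cluster $C(u)$. Its *exits* are the boundary vertices of $C(u)$. A vertex of $V_{i+1}$ is its own only exit. An exit $u'$ of $u$ is *open* for $f$ if all edges of $T[u,u']$ are $\preceq f$.

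A link $(f,u,v)$ is treated by the first of the following rules that applies.

(a) If $u,v\notin V_{i+1}$, $C(u)=C(v)$ and all edges of $T[u,v]$ are $\preceq f$, the link is discarded.

(b) If both $u$ and $v$ have an exit that is open for $f$, the link becomes $(f,u',v')$, where $u'$ and $v'$ are the open exits with the smallest names.

(c) Otherwise the link is *stuck* and goes no further.

The whole structure is now easy to describe. Start with the original links. For $i=0,\dots,L-1$, apply thinning and then projection from $V_i$ to $V_{i+1}$. This makes

$$R=L(k+2)=O(H^2/h^2)$$

stages. As $V_L=\emptyset$, every link is eventually discarded or stuck. The structure is defined for every spanning tree $T$, optimal or not.

**Lemma 2.3** *If no link is stuck, then $T=T(\lambda)$. Otherwise let $f=uv$ be the lightest edge with a stuck link, and let $e$ be the heaviest edge of $T[u,v]$. Then*

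$$f\in T(\lambda)\setminus T\quad\text{and}\quad e\in T\setminus T(\lambda).$$

*Proof* We first show that stuck links are violated. Suppose that a satisfied link with endpoints $x,y$ enters the projection from $V_i$ to $V_{i+1}$. If $T[x,y]$ meets $V_{i+1}$, then its first and last vertices in $V_{i+1}$ are open exits of $x$ and $y$. If it does not, the path lies in a single $(i+1)$-cluster, and (a) applies. In neither case is the link stuck.

If no link in any stage is violated, then none is stuck and $T=T(\lambda)$. So assume that some link is violated, and let $f=uv$ be the lightest edge with a violated link in some stage.

All links of lighter edges are satisfied. Therefore each step (2.2) or (2.3) applied to a link of $f$ is covered by (2.1). So is each step (b), by the definition of open exits. It follows that *all* links of $f$ are violated, from the original one to the last one. Discarded links are satisfied, so the last one is stuck. Since stuck links are violated, $f$ is the lightest edge with a stuck link.

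The original link of $f$ is violated, so $f\notin T$ and $e\succ f$. Thus $e$ is the heaviest edge of a cycle, and $e\notin T(\lambda)$.

If $f\notin T(\lambda)$, then $u$ and $v$ are joined in $G$ by a path of edges lighter than $f$. The original links of these edges are satisfied. Hence $u$ and $v$ are also joined in $T$ by edges lighter than $f$, a contradiction. $\square$

**The sweep.** It remains to keep the structure up to date. The outcome of projection for a link $(f,u,v)$ depends on at most five *tests*. Each test asks whether all edges of a certain path inside $C(u)$ or $C(v)$ are $\preceq f$.

A test is evaluated by comparing $f$ with the heaviest edges of at most $g$ spines of $i$-clusters. From these edges we also compute the next time at which its answer would change, and set an alarm. When one of these spines gets a new heaviest edge, we recompute all tests of its $(i+1)$-cluster. By Lemma 2.2 there are $O(g\Delta)$ of them.

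To *refresh* the structure, we first update the spine tournaments, level by level. We then update the $R$ stages in order. Each stage handles its own alarms and the changes of its input, and passes on the net changes of its output.

We start with $T=T(0)$, build the structure, and repeat the following steps until no alarm is left.

1. Advance $\lambda$ to the earliest alarm and refresh.
2. While some link is stuck, take $f$ and $e$ as in Lemma 2.3, report the exchange, replace $T$ by $T-e+f$, update the top tree and refresh.

The stuck links are kept in a heap, which is empty whenever time advances. To find $e$, choose a tree edge at $u$ and one at $v$. Starting from the root, split every cluster containing one of these two edges into its clusters of the next lower level, down to level 0. This partitions $T$ into $O(gL)$ clusters. The path $T[u,v]$ is a concatenation of some of their spines, whose heaviest edges are known.

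*Proof of Theorem 1.1* Between two alarms no tournament and no test changes, so no link gets stuck. By Lemma 2.3, $T=T(\lambda)$ throughout such a period. By the same lemma, step 2 performs exactly $|T(\lambda)\setminus T(\lambda-)|$ exchanges at time $\lambda$. So the algorithm is correct, and the top tree undergoes exactly $K$ exchanges.

Let $U_r$ be the total number of insertions and deletions, over the whole run, in the list of original links and in the output lists of the first $r$ stages. Thus $U_0=m$. We claim that

$$U_{r+1}\le c_1H^3\,(U_r+Kg\Delta)\tag{2.4}$$

for an absolute constant $c_1$. For a thinning stage this follows from Lemma 2.1, since each change of a tournament node affects $O(1)$ output links.

Consider a projection stage. Tests are created when a link is inserted. They are also replaced when an endpoint of the link lies in an $(i+1)$-cluster that is created or destroyed. By Lemma 2.2, one exchange does this to $O(Hg\Delta)$ of the links that stay in the list. So $O(U_r+KHg\Delta)$ tests are created in all.

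During its lifetime a test refers to a fixed edge $f$ and a fixed path. For each edge $e$ of the path, the times with $e\preceq f$ form an interval. The test is true on the intersection of these intervals, so its answer changes at most twice. This holds however often the heaviest edges of its spines change. Inequality (2.4) follows.

Similarly, let $S_i$ count how often a spine of an $i$-cluster is created, is destroyed or gets a new heaviest edge. Then $S_0=O(n+KH)$. The tournaments of level $i+1$ receive $O(S_i+n+KHg)$ insertions and deletions, so Lemma 2.1 yields

$$S_{i+1}\le c_2H^3\,(S_i+n+KHg).\tag{2.5}$$

The factors $g$ and $\Delta$ occur only in the additive terms of (2.4) and (2.5), so they do not accumulate from stage to stage. The total number of changes of links, tournament nodes, tests and spines is therefore at most

$$(m+K)\,g\Delta\,H^{O(R)}.$$

Every alarm that rings coincides with such a change in its own tournament, in its own test or in one of the spines of that test. All dictionaries and priority queues have size $m^{O(1)}$. Hence each change or exchange costs time $(g\Delta H)^{O(1)}$, including the recomputation of tests. Since $\Delta=O(gH^2)$, the total time is

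$$(m+K)\cdot2^{O(h+H^2\log H/h^2)}=(m+K)\cdot 2^{O(h)} .$$

As $H=O(\log n)$, this is the bound claimed. $\square$

## 3 Minimum weight product trees

We now return to (1.1). It suffices to evaluate the product along the sweep.

*Proof of Theorem 1.2* The tree $T(0)$ minimizes $a$, and the last tree of the sweep minimizes $b$. So if $z^*=0$, one of these two is optimal.

Otherwise let $T^*$ be optimal. Put $\lambda=a(T^*)/b(T^*)$ and $T=T(\lambda)$. By the inequality of arithmetic and geometric means,

$$\lambda\,a(T)b(T)\le\Big(\frac{a(T)+\lambda b(T)}2\Big)^2\le\Big(\frac{a(T^*)+\lambda b(T^*)}2\Big)^2=\lambda z^* .$$

So $T(\lambda)$ is optimal too. The values $a(T)$ and $b(T)$ are updated in constant time per exchange, and the best tree is recovered from the list of exchanges.

Dey [4] shows that the minimum spanning tree changes $O(mn^{1/3})$ times if the linear weights are in general position. This bounds $K$ for degenerate weights as well. Indeed, pick one time in each open interval into which the crossing times divide $\mathbb{R}_+$. At these times only identical weight functions are tied. Increase $a_e$ by $e\eta$ for a small $\eta>0$, and then apply a much smaller generic perturbation. The trees at the chosen times stay the same, so the perturbed instance has at least $K$ exchanges. $\square$

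The sweep visits every vertex of the lower left boundary of the polygon $\widehat P=\operatorname{conv}\{(a(T),b(T))\}$. It therefore also minimizes any other non-decreasing quasi-concave function of $a(T)$ and $b(T)$, such as $a(T)+\sqrt{b(T)}$, with at most $K+1$ evaluations of that function.

Finally, we show that this boundary can have many vertices. A *formula* is an expression $F(\lambda,t)$ built with min and max from leaves of the form $\ell(\lambda)+t$ or $\ell(\lambda)-t$, with $\ell$ affine. Its *size* is its number of leaves, counted with repetition. The negative of a formula is a formula of the same size.

A *valley* of $F$ is a number $\lambda_0$ such that, in a neighbourhood of $(\lambda_0,0)$,

$$F(\lambda,t)=\max\{A(\lambda)+t,\ B(\lambda)-t\},\tag{3.1}$$

where $A$ and $B$ are affine, have different slopes, and agree at $\lambda_0$. With $M=(A+B)/2$ and $x=(B-A)/2$, the right-hand side equals $M(\lambda)+|x(\lambda)-t|$. Thus changing $t$ slides the valley along the line $M$.

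**Lemma 3.1** *If there is a formula of size $s$ with $N\ge1$ valleys, then for every integer $r\ge1$ there is a formula of size $rs+3N$ with at least $2rN$ valleys.*

*Proof* Let $M_p$ and $x_p$ be the functions belonging to the $p$th valley of $F$. For a small $\varepsilon>0$ put

$$D(\lambda)=\min_{0\le j<r}F(\lambda,j\varepsilon),\qquad I_p=\{\lambda\mid |x_p(\lambda)|\le r\varepsilon\}.$$

If $\varepsilon$ is small enough, the intervals $I_p$ are disjoint and

$$D=M_p+\min_{0\le j<r}|x_p-j\varepsilon|\quad\text{on } I_p .$$

Let $Q_p$ be the maximum of the line $M_p+\varepsilon/4$ and two steep lines that cross it at the ends of $I_p$ and rise away from $I_p$. If these are steep enough, then $Q=\min_pQ_p$ equals $M_p+\varepsilon/4$ on each $I_p$. Define

$$F'(\lambda,t)=\max\{-D(\lambda)+t,\ -Q(\lambda)-t\}.$$

Adding $t$ or $-t$ commutes with min and max, so $F'$ is a formula of size $rs+3N$.

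Consider the $2r$ interior points of $I_p$ at which $x_p=j\varepsilon\pm\varepsilon/4$ for some $0\le j<r$. At each of them $D$ and $Q$ agree. Near each of them both functions are affine, with different slopes. So all these points are valleys of $F'$. $\square$

*Proof of Theorem 1.3* Start with $F_0=\max\{\lambda+t,-\lambda-t\}$, which has size $s_0=2$ and $N_0=1$ valley. Obtain $F_j$ from $F_{j-1}$ by Lemma 3.1 with $r=2^j$. Then $N_j=2^{j+1}N_{j-1}$ and $s_j=2^js_{j-1}+3N_{j-1}$, so by induction

$$N_j=2^{j(j+3)/2},\qquad s_j=\big(2+\tfrac32j\big)\,2^{j(j+1)/2}.\tag{3.2}$$

The function $\beta(\lambda)=-F_j(\lambda,0)$ has at least $N_j$ concave kinks. Turn its expression into a series-parallel graph with two terminals. Each leaf becomes an edge with that weight, min becomes parallel composition, and max becomes series composition. Then $\beta(\lambda)$ is the *bottleneck value* of the graph: the least $w$ such that the edges of weight at most $w$ connect the terminals.

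To make the graph simple, put each edge in series with a new edge. The new edges are chosen lighter than all old edges on an open interval containing the kinks, so $\beta$ does not change there.

Given $m$, choose the largest $j$ with $2s_j\le m$, and join $q=\lfloor m/(2s_j)\rfloor$ copies of this graph in series. Perturb all weights slightly, so that all slopes are distinct and no two pairs of lines cross at the same time. Failure of convexity on an interval survives small perturbations. Hence the bottleneck value of each copy still has at least $N_j$ concave kinks.

Near such a kink, the bottleneck value is the smaller of the weights of two crossing edges $e$ and $f$. Let $E^-$ be the set of edges of the copy that are lighter than both. Then $E^-$ does not connect the terminals of the copy, while $E^-+e$ and $E^-+f$ both do. So $e$ and $f$ join the same two components of $E^-$, and Kruskal's algorithm takes exactly the lighter of the two. Every kink therefore gives an exchange, and these exchanges occur at distinct times.

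Shift $\lambda$ so that all these times are positive. Then add one common affine function to all weights, so that $a$ and $b$ become positive. By (3.2),

$$K\ \ge\ qN_j\ \ge\ \frac m4\cdot\frac{N_j}{s_j}\ =\ \frac m4\cdot\frac{2^j}{2+\frac32j}.$$

Finally, $2s_j\le m<2s_{j+1}$ gives $j=\sqrt{2\log_2m}+O(1)$, and the theorem follows. $\square$
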